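\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{bm}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\pf}[1]{\vspace{2mm}\noindent\underline{\textbf{Proof of #1}}:}

\begin{document}
\title{A Short Proof of a Corrected Bargaining Theorem for Cooperative Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entities on a network produce commodities at a cost and pass them to neighbors whose needs arrive at random. Can they keep unmet demand bounded and split their savings as in Nash's bargaining solution, using local information only? How little analysis does it take to prove this? The main theorem of Iosifidis and Tassiulas (2017) answers the first question positively, but it is false as printed: their algorithm misses the bargaining solution already for two entities. We repair the policy and derive sustainability, incentive compatibility and near-optimality from a single inequality. We assume that requests are bounded and i.i.d., that each entity could meet her demand alone, that all can strictly gain by cooperating, and that spare capacity is available within their stand-alone costs. The optimality gap is no larger than the one originally claimed. One term of the backlog bound is multiplied by half the number of entities, and we show that no policy can avoid a factor of this order.
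\end{abstract}

\section{Introduction}

An economic entity (EE) often pays dearly for a commodity that her neighbor makes cheaply. Exchange can then lower everybody's costs. For such an arrangement to last, requests must not pile up, nobody should pay more than she would alone, and the savings should be divided fairly. Iosifidis and Tassiulas \cite{IT} proposed a queueing model for these three requirements. Their main result, Theorem 3 of \cite{IT}, asserts that a distributed policy with a parameter $V>0$, which does not know the demand rates, is incentive compatible and achieves
\begin{equation}
\text{backlog}\le\frac{C+VG_{max}}{\epsilon},\quad
\text{Nash product}\ge H_N^*-\frac{C}{V}. \label{eq:claim}
\end{equation}
Here $\epsilon$ is the spare capacity, $H_N^*$ is the bargaining optimum, and $C$, $G_{max}$ are explicit constants recalled below.

We look for the simplest proof of this result. It cannot be proved literally, since the algorithm of \cite{IT} violates the second bound (Proposition \ref{prop:alg}). Moreover, if the Nash product is that of the long-run gains, there are economies in which no policy satisfies both bounds (Proposition \ref{prop:lower}). What we prove is therefore a corrected theorem, for a modified policy. Requests are bounded and i.i.d. over time throughout.

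In the first part of the paper we let the producers take turns. Each one deducts what she promises from the demands seen by the next. A whole production period then becomes one step of the analysis, and we never need to estimate how the queues move inside it.

In the second part each EE puts a price on her own cost. The price obeys one equation, which we square to bound its drift and sum to bound her gain. This yields our main result, Theorem \ref{thm:main}. If all $N$ entities can meet their demands alone and strictly gain together, and the spare capacity $\epsilon$ is available within their stand-alone costs, then a distributed policy is incentive compatible and achieves (\ref{eq:claim}) with $VG_{max}$ replaced by $NVG_{max}/2$. The proof invokes no theorem of Lyapunov optimization, and has no penalty term, auxiliary optimization or separate queue for the incentive constraint.

Finally, the appendix of \cite{IT} works with a different quantity, the product of the gains in a single period. For its time average we obtain (\ref{eq:claim}) with the printed constants, under the same assumptions, but with a centralized choice of plans (Theorem \ref{thm:period}).

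Section \ref{sec:exchange} presents the model and the exchange rule, and Section \ref{sec:planning} treats production without costs. Section \ref{sec:costs} contains the main theorem and the two counterexamples. Section \ref{sec:discussion} discusses related work. The proofs are in the Appendix, where Theorem \ref{thm:main} relies only on Lemmas \ref{lem:pass}--\ref{lem:price}.

\section{Commodity Exchange}\label{sec:exchange}

We use the model of \cite{IT}. There are $N$ entities and $K$ commodities. A directed graph, with a loop at every node, specifies the consumers $\Out(j)$ that $j$ may serve and the producers $\In(i)$ that may serve $i$. Let $d_i$ be the size of $\In(i)$.

In slot $t$, entity $i$ generates $A_{ik}(t)\in[0,A_{max}]$ requests for commodity $k$. The vectors $\bm A(t)$ are i.i.d. with unknown mean $\bm a$. (The text of \cite{IT} bounds only the means by $A_{max}$, but its proofs use this pointwise bound.) Period $n$ consists of the slots $nT,\ldots,nT+T-1$. For each period, producer $j$ selects a plan $p$ from a finite set $\mathcal P_j$, which includes idling. The plan yields $B_{jk}^p\in[0,B_{max}]$ units of commodity $k$ per slot, and in each slot these units go to one consumer in $\Out(j)$. If $i$ receives $M_{ik}(t)$ units in total, her pending requests evolve from $\bm X(0)=\bm 0$ by
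\begin{equation}
X_{ik}(t+1)=[X_{ik}(t)-M_{ik}(t)]^++A_{ik}(t).
\end{equation}
We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. The economy is \emph{sustainable} if
\begin{equation}
\overline X:=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}E|\bm X(\tau)|<\infty .
\end{equation}
Two constants will recur:
\[
\alpha=TNKA_{max}^2,\qquad \beta=TNKB_{max}^2 .
\]

Period $n$ opens with a \emph{pass} over a ledger $\bm r$, initially equal to $\bm X(nT)$. The producers act in the order $j=1,\ldots,N$. For each $k$, producer $j$ finds a consumer $i_k\in\Out(j)$ with the largest current entry $w_{jk}=r_{i_kk}$. She values plan $p$ at
\begin{equation}
v_j(p)=\sum_k w_{jk}B_{jk}^p .
\end{equation}
She selects a plan $p_j$, promises its output of each commodity $k$ to $i_k$ for the entire period, and lowers $r_{i_kk}$ to $[w_{jk}-TB_{jk}^{p_j}]^+$. Only neighbors communicate, and producers with no common consumer need not wait for each other.

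Let $\bm R(n)$ be the ledger at the end of the pass, and put $Q(n)=E\|\bm X(nT)\|^2/(2T)$.

\begin{lemma}\label{lem:pass}
For any rule that selects the plans from the past history,
\begin{equation}
Q(n+1)-Q(n)\le\frac{\alpha+\beta}{2}
+E\Big[\bm a\cdot\bm R(n)-\sum_jv_j(p_j)\Big]. \label{eq:pass}
\end{equation}
Also, $E|\bm X(t)|\le E|\bm R(n)|+2T|\bm a|$ for every slot $t$ of period $n+1$.
\end{lemma}

\section{Production Planning}\label{sec:planning}

A \emph{mixture} consists of a probability distribution $(\zeta_{jp})_p$ on each $\mathcal P_j$ and shares $\rho_{ji}^k\ge0$ with $\sum_{i\in\Out(j)}\rho_{ji}^k\le1$, such that
\begin{equation}
\sum_{j\in\In(i)}\rho_{ji}^k\sum_p\zeta_{jp}B_{jk}^p\ge a_{ik}+\epsilon
\quad\forall\, i,k \label{eq:mix}
\end{equation}
for some $\epsilon\ge0$. We then say that it has \emph{slack} $\epsilon$. The sustainability region of \cite{IT} is the convex hull of the possible vectors $\bm M$. If it contains $\bm a+\epsilon\bm 1$, there is a mixture with slack $\epsilon$: in the convex combination, let $\zeta_{jp}$ be the weight of plan $p$, and $\rho_{ji}^k$ the fraction of $j$'s output of $k$ that goes to $i$.

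\begin{lemma}\label{lem:mix}
For a mixture with slack $\epsilon$, every pass satisfies
\begin{equation}
\sum_j\sum_p\zeta_{jp}v_j(p)\ge\bm a\cdot\bm R(n)+\epsilon|\bm R(n)|. \label{eq:value}
\end{equation}
Moreover, $|\bm a|\le NK(B_{max}-\epsilon)$ and $2T\epsilon|\bm a|\le\beta/2$.
\end{lemma}

The two lemmas already give a counterpart of Theorem 2 of \cite{IT}, with a bound in which the degrees do not appear.

\begin{theorem}\label{thm:free}
If some mixture has slack $\epsilon>0$ and every producer maximizes $v_j(p)$ in her turn, then $\overline X\le(\alpha/2+\beta)/\epsilon$.
\end{theorem}

\section{Costly Production and Bargaining}\label{sec:costs}

Now let plan $p$ cost producer $j$ an amount $c_{jp}\ge0$ per period, with idling free. Put $\hat c_j=\max_pc_{jp}$, $G_{max}=\prod_j\hat c_j$ and
\begin{align}
C_0&=\alpha+\beta+\sum_j\hat c_j^2,\nonumber\\
C&=\alpha+TK\sum_j\big(d_jB_{max}^2+2\hat c_j^2\big).\nonumber
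\end{align}
The constant in (\ref{eq:claim}) is $C$, and clearly $C_0\le C$. The stand-alone cost of $j$ is
\begin{equation}
J_j=\min\Big\{\sum_p\zeta_pc_{jp}:\ \sum_p\zeta_pB_{jk}^p\ge a_{jk}\ \ \forall k\Big\}, \label{eq:alone}
\end{equation}
where $\zeta$ ranges over distributions on $\mathcal P_j$. A mixture gives her the \emph{gain} $g_j=J_j-\sum_p\zeta_{jp}c_{jp}$, and is \emph{affordable} if all gains are nonnegative. The Nash bargaining solution \cite{Nash} is an affordable mixture whose gains $g_j^*$ have the largest product $H^*$. Note that $H^*\le G_{max}$.

\emph{Standing assumption:} each problem (\ref{eq:alone}) is feasible, and $H^*>0$. Both are implicit in \cite{IT}. Its benchmark $H_N^*$ maximizes the same product over mixtures with slack $\epsilon_1>0$ and gains at least $\epsilon_2>0$, and such mixtures are taken to exist. In particular $H^*\ge H_N^*$.

Let $p_j(m)$ be the plan of $j$ in period $m$. A policy achieves the average gains and Nash product
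\begin{equation}
\bar g_j(n)=J_j-\frac1n\sum_{m<n}E\,c_{jp_j(m)},\quad H(n)=\prod_j\bar g_j(n).
\end{equation}
As in \cite{IT}, \emph{incentive compatibility} (IC) means that nobody loses by taking part: $\liminf_n\bar g_j(n)\ge0$ for all $j$.

Entity $j$ does not know $J_j$. She may use any estimate $\hat J_j(n)\in[0,\hat c_j]$, based on the slots before $nT$, whose error $e_j(n)=\hat J_j(n)-J_j$ satisfies
\begin{equation}
n\Pr\{|e_j(n)|>\delta\}\to0\quad\text{for every }\delta>0. \label{eq:est}
\end{equation}
For instance, she can project her empirical mean demand onto the polyhedron of demands for which (\ref{eq:alone}) is feasible, and solve (\ref{eq:alone}) there, starting with $\hat J_j(0)=0$. Projection does not increase the distance to her true demand, and the value of the linear program is continuous on that polyhedron. So the probability in (\ref{eq:est}) decays exponentially, by Hoeffding's bound \cite{Hoeffding}: the mean of $s$ i.i.d. variables in $[0,A_{max}]$ misses its expectation by more than $\theta$ with probability at most $2\exp(-2s\theta^2/A_{max}^2)$.

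The entities agree on a number $W>0$. Let $u_j(n)=\hat J_j(n)-c_{jp_j(n)}$ be the estimated gain of $j$ in period $n$. She keeps a \emph{price} $Y_j$, where $Y_j(0)=0$ and $Y_j(n+1)$ is the unique positive solution of
\begin{equation}
Y_j(n+1)=Y_j(n)-u_j(n)+\frac{W}{Y_j(n+1)}. \label{eq:price}
\end{equation}
In her turn she maximizes value minus priced cost, as shown in Algorithm \ref{alg}. The price is at rest when it equals $W$ divided by her gain. These are the weights that the logarithm of the Nash product puts on marginal savings.

\begin{algorithm}[t]
\For{each period $n=0,1,2,\ldots$}{
 Each consumer $i$ sets $r_{ik}=X_{ik}(nT)$ for all $k$\;
 \For{$j=1:N$}{
  Find $i_k\in\arg\max_{i\in\Out(j)}r_{ik}$ for all $k$\;
  Select $p_j$ maximizing $\sum_kr_{i_kk}B_{jk}^p-Y_j(n)c_{jp}$\;
  For all $k$, assign the period's output of $k$ to $i_k$ and set $r_{i_kk}=[r_{i_kk}-TB_{jk}^{p_j}]^+$\;
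  $z=Y_j(n)-\hat J_j(n)+c_{jp_j}$\;
  $Y_j(n+1)=\big(z+\sqrt{z^2+4W}\big)/2$\;
 }
}
\caption{Production and Exchange with Prices}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:price}
Let $\overline Y_j(n)=\frac1n\sum_{m=1}^nEY_j(m)$. Then $Y_j(n)\le n(\hat c_j+\sqrt{2W})$, and
\begin{gather}
Y_j(n+1)^2\le Y_j(n)^2-2Y_j(n)u_j(n)+\hat c_j^2+2W, \label{eq:square}\\
\frac1n\sum_{m<n}Eu_j(m)\ge\frac{W}{\overline Y_j(n)}-\frac{EY_j(n)}{n}. \label{eq:sum}
\end{gather}
\end{lemma}

We can now state the corrected form of Theorem 3 of \cite{IT}.

\begin{theorem}\label{thm:main}
Let the standing assumption and (\ref{eq:est}) hold, let $V>0$, and run Algorithm \ref{alg} with $W=VG_{max}/2$. Then the policy is IC, indeed $\liminf_n\bar g_j(n)>0$ for all $j$, and
\begin{equation}
\liminf_{n\to\infty}H(n)\ge H^*e^{-C_0/(2W)}\ge H^*-\frac{C_0}{V}. \label{eq:opt}
\end{equation}
If an affordable mixture has slack $\epsilon>0$, the economy is sustainable and
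\begin{equation}
\overline X\le\frac{C_0+NVG_{max}/2}{\epsilon}. \label{eq:backlog}
\end{equation}
For a mixture with slack $\epsilon>0$ that is not affordable, (\ref{eq:backlog}) holds with its right side multiplied by $1+\kappa$, where $\kappa=\max_j\hat c_j/g_j^*$.
\end{theorem}

\emph{Remark.} Taking turns is not essential. The producers may all plan at once from the unmodified ledger $\bm X(nT)$, and then serve a longest neighboring queue of each commodity in every slot, as in \cite{IT}. Theorems \ref{thm:free} and \ref{thm:main} still hold, with $\beta$ replaced by $\beta'=TKB_{max}^2\sum_id_i^2$.

Theorem \ref{thm:main} departs from the printed statement in its policy, in the factor $N/2$, and in distinguishing affordable slack. The next two results show that a change is needed on each count. The algorithm of \cite{IT} weighs the cost of $j$ by $V+2Y_j$, where $Y_j$ grows large only if she pays more than $J_j$. Nothing in that rule secures her a positive share of the savings.

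\begin{proposition}\label{prop:alg}
There is an economy with $N=K=2$ and $T=1$, having a mixture with slack $1/4$ and gains $(1/2,1/4)$, with the following property. For every $V>2$, Algorithm 3 of \cite{IT}, started from empty queues and given the exact costs $J_j$, leaves entity 2 with zero gain in all but finitely many periods.
\end{proposition}

Here $H_N^*\ge1/8$ whenever $\epsilon_1,\epsilon_2\le1/4$, while the product of the gains, averaged or per period, tends to zero. Thus (\ref{eq:claim}) fails for all large $V$.

\begin{proposition}\label{prop:lower}
For every even $N$ and $\eta\in(0,1]$ there is an economy with $C=28N$, $G_{max}=1$, $H^*=\eta^N$ and $\kappa=1/\eta$. It has a mixture with slack $1$, which is affordable when $\eta=1$. For every policy that does not see future requests:

(a) if $\eta=1$, $V\ge4C$ and $\liminf_nH(n)\ge H^*-2C/V$, then $\overline X\ge NV/3584$;

(b) if the policy is IC, then $\overline X\ge N/(32\eta)$.
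\end{proposition}

In these economies $H_N^*\to H^*$ as $\epsilon_1,\epsilon_2\to0$. So for large $N$ and small margins, (a) rules out (\ref{eq:claim}) for every policy, and shows that a term of order $NV$ is needed in (\ref{eq:backlog}). By (b), when the slack is not affordable, no bound in terms of $N$, $C$, $V$, $G_{max}$ and $\epsilon$ alone is possible.

The statement in \cite{IT} does not define its Nash product $H(t)$. We have used the bargaining objective at the average costs. The appendix of \cite{IT} instead puts the single-period product
\[
h_n(\bm p)=\prod_j\big(\hat J_j(n)-c_{jp_j}\big)
\]
into the drift bound. For this reading the printed constants can be kept. Consider the \emph{joint rule}, which tries the pass with every profile $\bm p=(p_1,\ldots,p_N)$, executes one that maximizes
\begin{equation}
Vh_n(\bm p)+\sum_j\big(v_j(p_j)-Y_j(n)c_{jp_j}\big), \label{eq:joint}
\end{equation}
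and updates $Y_j(n+1)=[Y_j(n)-u_j(n)]^+$.

\begin{theorem}\label{thm:period}
Let the standing assumption and (\ref{eq:est}) hold, and let an affordable mixture have slack $\epsilon>0$. For every $V>0$ the joint rule is IC, has $\overline X\le(C+VG_{max})/\epsilon$, and satisfies
\[
\liminf_{n\to\infty}\frac1n\sum_{m=1}^nE\,h_m(\bm p(m))\ge H^*-\frac CV .
\]
\end{theorem}

This rule is centralized, and an average of products need not reflect how the long-run savings are divided. We therefore regard Theorem \ref{thm:main} as the appropriate bargaining statement.

\section{Discussion and Conclusions}\label{sec:discussion}

The model and the form of the guarantees are due to \cite{IT}. The argument there appeals to a general theorem of \cite{GNT} for optimality. For the error made by freezing the backlogs during a period, it refers to two-time-scale analyses such as \cite{Yao}. The closest complete method we know is drift-plus-penalty with auxiliary variables \cite{GNT}. Neely \cite{NeelyGames} applies it to concave fairness objectives under participation constraints, with separate virtual queues for the objective and the constraints, and gives a short account of the basic method in \cite{NeelySimple}. We keep the quadratic potential \cite{TE}, the virtual queue \cite{NeelyEnergy}, and the comparison of a maximum with an average from this line of work. The pass removes the freezing error, and (\ref{eq:price}) replaces the auxiliary variables and both kinds of virtual queue.

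Both devices have precedents. Assigning servers one at a time against updated queues is the server-side greedy rule of multichannel scheduling \cite{Bodas}, \cite{Ji}, and resembles incremental subgradient methods \cite{NB}. Feeding a queue at a rate inversely proportional to its length is a known route to proportional fairness \cite{ES}, and our last step uses Kelly's linear criterion for that notion \cite{Kelly}. Equation (\ref{eq:price}) is the implicit version of this feedback, which needs no cap on the rate. Its solution is the proximal map of $-W\log y$, also known as the Chen--Harker--Kanzow--Smale smoothing of $[z]^+$; see \cite{CM}. Proposition \ref{prop:lower} is in the spirit of the cost--delay lower bounds of \cite{BG}.

Our contribution is to combine these ideas into a short proof, and to identify what must change in the original statement. As in \cite{IT}, the guarantees are asymptotic, and IC concerns participation rather than truthful reporting.

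\section*{APPENDIX}

\pf{Lemma \ref{lem:pass}} The delivery vector $\bm M$ is constant during the period, and $\bm R(n)=[\bm X(nT)-T\bm M]^+$. Let $\bm S$ be the sum of the period's request vectors. Applying $[x+y]^+\le[x]^++y$, valid for $y\ge0$, slot by slot gives
\[
\bm X((n+1)T)\le\bm R(n)+\bm S .
\]
Adding the requests of fewer than $T$ further slots proves the second claim. Since $\bm S$ is independent of $\bm R(n)$, has mean $T\bm a$, and satisfies $\|\bm S\|^2\le T\alpha$,
\[
Q(n+1)\le E\Big[\frac{\|\bm R(n)\|^2}{2T}+\bm a\cdot\bm R(n)\Big]+\frac\alpha2 .
\]
Because $([w-Tb]^+)^2\le w^2-2Twb+T^2b^2$, the turn of $j$ adds at most $-v_j(p_j)+TKB_{max}^2/2$ to $\|\bm r\|^2/(2T)$. Summing over the turns gives (\ref{eq:pass}). Q.E.D.

\pf{Lemma \ref{lem:mix}} The ledger only decreases during the pass, so $w_{jk}\ge\sum_{i\in\Out(j)}\rho_{ji}^kR_{ik}(n)$. Multiply by $\sum_p\zeta_{jp}B_{jk}^p$, sum over $j,k$, and use (\ref{eq:mix}) to get (\ref{eq:value}). Summing (\ref{eq:mix}) over $i,k$ gives $|\bm a|+NK\epsilon\le NKB_{max}$. The last claim follows from $\epsilon(B_{max}-\epsilon)\le B_{max}^2/4$. Q.E.D.

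\pf{Theorem \ref{thm:free}} A maximum is at least an average, so (\ref{eq:pass}) and (\ref{eq:value}) give $Q(n+1)-Q(n)+\epsilon E|\bm R(n)|\le(\alpha+\beta)/2$. Average over $n$, and add $2T\epsilon|\bm a|\le\beta/2$ to pass from $\bm R$ to $\bm X$. Q.E.D.

\pf{Lemma \ref{lem:price}} Write $y=Y_j(n+1)$ and $z=Y_j(n)-u_j(n)$. Squaring $z=y-W/y$ gives $y^2\le z^2+2W$. As $|u_j(n)|\le\hat c_j$, this yields (\ref{eq:square}), and also $y\le Y_j(n)+\hat c_j+\sqrt{2W}$. Summing (\ref{eq:price}) gives
\[
\sum_{m<n}u_j(m)=\sum_{m=1}^n\frac{W}{Y_j(m)}-Y_j(n),
\]
and (\ref{eq:sum}) follows from the convexity of $1/y$. Q.E.D.

\pf{Theorem \ref{thm:main}} Fix any mixture, with slack $\epsilon\ge0$ and gains $g_j$. The plan selected by $j$ scores at least the $\zeta$-average of her plans. Hence, in period $n$,
\[
v_j(p_j)+Y_ju_j\ge\sum_p\zeta_{jp}v_j(p)+Y_j(g_j+e_j).
\]
Let $L(n)=Q(n)+\frac12\sum_jEY_j(n)^2$ and $D=C_0/2+NW$. Combining the last display with (\ref{eq:pass}), (\ref{eq:value}) and (\ref{eq:square}),
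\begin{multline}
L(n+1)-L(n)+\epsilon E|\bm R(n)|\\
+\sum_jE\big[Y_j(n)(g_j+e_j(n))\big]\le D. \nonumber
\end{multline}
Fix $\delta>0$. Since $Y_j(n)=O(n)$ surely and $|e_j|\le\hat c_j$, condition (\ref{eq:est}) gives $E[Y_je_j]\ge-\delta EY_j-o(1)$. Average over the periods $1,\ldots,n$, and write $\overline R(n)$ for the average of $E|\bm R(m)|$:
\[
\frac{L(n+1)}{n}+\epsilon\overline R(n)+\sum_j(g_j-\delta)\overline Y_j(n)\le D+o(1).
\]
For the bargaining solution and $\delta<\min_jg_j^*$, all terms on the left are nonnegative. So $\overline Y_j(n)=O(1)$ and $L(n)=O(n)$, whence $EY_j(n)=O(\sqrt n)$. As the $\overline Y_j(n)$ are bounded, we may let $\delta\to0$. For every mixture we obtain
\begin{equation}
\boxed{\ \epsilon\overline R(n)+\sum_jg_j\overline Y_j(n)\le\frac{C_0}{2}+NW+o(1).\ } \label{eq:key}
\end{equation}

\emph{Backlog.} If the mixture is affordable, drop the sum in (\ref{eq:key}). Lemmas \ref{lem:pass} and \ref{lem:mix} then give $\epsilon\overline X\le D+\beta/2\le C_0+NW$, which is (\ref{eq:backlog}). In general $g_j\ge-\hat c_j\ge-\kappa g_j^*$. By (\ref{eq:key}) for the bargaining solution, the sum is then at least $-\kappa D-o(1)$, which gives the factor $1+\kappa$.

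\emph{Incentives.} We have $E|e_j(n)|\to0$ and $EY_j(n)/n\to0$, while $W/\overline Y_j(n)$ is bounded away from zero. So (\ref{eq:sum}) gives
\[
\bar g_j(n)\ge(1-o(1))\,W/\overline Y_j(n),
\]
and $\liminf_n\bar g_j(n)>0$.

\emph{Optimality.} Use this bound, then $x\le e^{x-1}$, and then (\ref{eq:key}) for the bargaining solution:
\begin{align}
\frac{H^*}{H(n)}&\le(1+o(1))\prod_j\frac{g_j^*\overline Y_j(n)}{W}\nonumber\\
&\le(1+o(1))\exp\Big(\sum_j\frac{g_j^*\overline Y_j(n)}{W}-N\Big)\nonumber\\
&\le(1+o(1))\,e^{C_0/(2W)}.\nonumber
\end{align}
The second inequality of (\ref{eq:opt}) follows from $e^{-x}\ge1-x$ and $H^*\le G_{max}$. Q.E.D.

\pf{the Remark} Set $\bm R(n)=\bm X(nT)$. Lemma \ref{lem:mix} and the second claim of Lemma \ref{lem:pass} are unchanged, and $\beta\le\beta'$, so only (\ref{eq:pass}) needs a proof. Let $t=nT$, $\tau=t+s$ with $0\le s<T$, and $b=(\alpha+\beta')/T$. Serving longest queues gives $\bm X(\tau)\cdot\bm M(\tau)\ge\bm X(\tau)\cdot\bm M(t)$. Also $-sd_iB_{max}\le X_{ik}(\tau)-X_{ik}(t)\le sA_{max}$. Therefore
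\begin{align}
&\|\bm X(\tau+1)\|^2-\|\bm X(\tau)\|^2\nonumber\\
&\quad\le b+2\bm X(\tau)\cdot(\bm A(\tau)-\bm M(t))\nonumber\\
&\quad\le(2s+1)b+2\bm X(t)\cdot(\bm A(\tau)-\bm M(t)).\nonumber
\end{align}
Sum over $s$, take expectations and divide by $2T$, using $\sum_s(2s+1)=T^2$ and $\bm X(t)\cdot\bm M(t)=\sum_jv_j(p_j)$. Q.E.D.

\pf{Proposition \ref{prop:alg}} Each entity may serve both. In every slot, entity $i$ requests one unit of commodity $i$ and nothing else. Besides idling, entity 1 can produce $(0,1)$ for free or $(1,1)$ at cost $2$, and entity 2 can produce $(1,1)$ at cost $1$. Thus $J_1=2$ and $J_2=1$. Let each use her costly plan with probability $3/4$, and let entity 1 use her free plan otherwise. The total output is $(3/2,7/4)$, which allows slack $1/4$, and the gains are $(1/2,1/4)$.

Only $x_1=X_{11}$ and $x_2=X_{22}$ can be nonzero. So Algorithm 3 of \cite{IT} has producer $j$ maximize
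\[
2\big(x_1B_{j1}^p+x_2B_{j2}^p\big)-(V+2Y_j)c_{jp},
\]
serve the longest queues, and replace $Y_j$ by $[Y_j-J_j]^++c_{jp}$. In particular $Y_2\le1$ always. At slot 1 we have $x_1=x_2=1$. From then on entity 1 prefers her free plan to idling, so $x_2$ stays at $1$. She can select her costly plan only if $x_1\ge V$.

While $x_1<V$, the queue $x_1$ stays constant if entity 2 produces and grows by one if she idles. She produces whenever $x_1>V/2$, since then $2x_1+2>V+2Y_2$. By induction $x_1\le V/2+1<V$ forever. Hence entity 2 idles only finitely often, and in every other period she pays exactly $J_2$. Q.E.D.

\pf{Proposition \ref{prop:lower}} Take a directed cycle $j\to j+1$ with loops, $K=2$ and $T=1$. Odd entities request only commodity 1 and even entities only commodity 2. Each requests $0$ or $2$ units per slot, independently and with equal probabilities. Besides idling, each has a free plan yielding $1-\eta$ units of her own commodity and $\eta$ of the other, and a plan of cost $1$ yielding one more unit of both. So $J_j=\eta$ and $G_{max}=1$, and $A_{max}=B_{max}=d_j=2$ gives $C=28N$.

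Suppose everyone uses the costly plan with probability $\theta$ and the free plan otherwise, passes $\eta$ units of the other commodity to her successor, and keeps the rest. This mixture has slack $\theta$ and gains $\eta-\theta$. No gain can exceed $\eta$. Taking $\theta=0$, $\theta=1$ and $\theta=\epsilon_1$ verifies the claims about $H^*$, $\kappa$, the slack and $H_N^*$.

Consider a policy with $\overline X<\infty$, and let $f_j(n)$ be the expected fraction of the first $n$ slots in which $j$ pays. We claim that
\begin{equation}
\liminf_n\sum_jf_j(n)\ge\frac{N^2}{32\overline X}. \label{eq:lower}
\end{equation}
Put $\ell=2\overline X/N$. Then $\ell\ge2$, since $E|\bm X(t)|\ge N$ for $t\ge1$. Let $\phi(x)=\int_0^x\min\{[s]^+/\ell,1\}\,ds$, which is convex, nondecreasing and 1-Lipschitz. For $x\ge0$,
\[
\frac{\phi(x+1)+\phi(x-1)}{2}-\phi(x)\ge\frac{1-x/\ell}{4\ell}.
\]
Indeed, the left side is nonnegative. For $x\le\ell$ it is at least $1/(4\ell)$, because $\phi''=1/\ell$ on $(x-1,x)$ or on $(x,x+1)$.

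Let $x_i(t)$ be the backlog of $i$, and let $U_i(t)$ count the costly plans used by $i-1$ and $i$. She receives at most $1+U_i(t)$ units of her commodity. So $x_i(t+1)\ge x_i(t)\pm1-U_i(t)$, with a fair sign independent of $x_i(t)$. Thus
\begin{multline}
E\phi(x_i(t+1))-E\phi(x_i(t))+EU_i(t)\\
\ge\frac{1-Ex_i(t)/\ell}{4\ell}.\nonumber
\end{multline}
Summing over $i$ and averaging over $t<n$ gives
\[
\frac{E|\bm X(n)|}{n}+2\sum_jf_j(n)\ge\frac{N}{8\ell}-o(1).
\]
The nonnegative sequence $E|\bm X(n)|$ has bounded increments and bounded averages, so it is $O(\sqrt n)$. This proves (\ref{eq:lower}).

For (a), $H(n)=\prod_j(1-f_j(n))\le\exp(-\sum_jf_j(n))$, while $1-2C/V\ge e^{-4C/V}$ for $V\ge4C$. Hence $N^2/(32\overline X)\le4C/V=112N/V$. For (b), IC means $\limsup_nf_j(n)\le\eta$, so $N^2/(32\overline X)\le N\eta$. Q.E.D.

\pf{Theorem \ref{thm:period}} Fix a mixture with slack $\epsilon\ge0$ and gains $g_j$, and condition on the history before period $n$. Compare the maximum of (\ref{eq:joint}) with its mean when the plans are drawn independently from $\zeta$. The mean of $h_n$ is $\prod_j(g_j+e_j)$. The function $v_j$ depends only on the plans drawn before $p_j$, so $v_j(p_j)$ has the same mean as $\sum_p\zeta_{jp}v_j(p)$. Every pass removes at most $TNKB_{max}$ from the ledger in total. By (\ref{eq:value}), the mean of $\sum_jv_j(p_j)$ is therefore at least
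\[
(\bm a+\epsilon\bm 1)\cdot\bm X(nT)-(A_{max}+\epsilon)TNKB_{max}.
\]
Now use (\ref{eq:pass}) with $\bm R(n)\le\bm X(nT)$, and (\ref{eq:square}), which holds here with $W=0$. Since $TNKA_{max}B_{max}\le(\alpha+\beta)/2$, we get, with $L$ as in the proof of Theorem \ref{thm:main},
\begin{multline}
L(n+1)-L(n)+\epsilon E|\bm X(nT)|+\sum_jE[Y_j(g_j+e_j)]\\
\le C_0+\epsilon TNKB_{max}+VE\Big[h_n-\prod_j(g_j+e_j)\Big].\nonumber
\end{multline}
We have $|h_n|\le G_{max}$ and $Y_j(n)\le n\hat c_j$. Averaging as in that proof again gives $EY_j(n)=O(\sqrt n)$ and removes the errors $e_j$. Since $\sum_{m<n}u_j(m)\ge-Y_j(n)$, the rule is IC. For every affordable mixture we are left with
\begin{multline}
\frac1n\sum_{m=1}^nE\big[\epsilon|\bm X(mT)|-Vh_m\big]\\
\le C_0+\epsilon TNKB_{max}-V\prod_jg_j+o(1).\nonumber
\end{multline}
The bargaining solution, with $\epsilon=0$, gives the optimality bound. For the backlog, $E|\bm X(t)|\le E|\bm X(mT)|+T|\bm a|$ within period $m$, and Lemma \ref{lem:mix} gives
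\[
\epsilon T\big(NKB_{max}+|\bm a|\big)\le TNK\epsilon(2B_{max}-\epsilon)\le\beta .
\]
So $\epsilon\overline X\le C_0+\beta+VG_{max}$. Finally, an entity with $d_j=1$ must meet her demand alone and cannot gain. Thus $H^*>0$ forces $d_j\ge2$ for all $j$, and $C_0+\beta\le C$. Q.E.D.

\end{document}
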